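# Three-Operator Splitting with Randomly Refreshed Gradients for Larger Steps in Non-Linear Optimal Transport

Claude

*Autonomous unpublished manuscript*

## Abstract

In non-linear optimal transport (OT), gradients are expensive enough to be worth reusing. Lindbäck, Alvarez-Melis and Johansson (2026) proved that three-operator splitting with up to $\tau$ reuses per gradient solves convex $L$-smooth problems when the stepsize satisfies $\rho<2/(L(\tau+1)^2)$, at a best-iterate rate $O(k^{-1/2})$. We show that the same algorithm converges for $\rho\le 1/(L(\tau+1))$ when the number of reuses is drawn from a suitable law on $\{0,\dots,\tau\}$ with mean of order $\tau$. More generally, one gradient per $M$ iterations on average permits $\rho=1/(LM)$, and the constant is asymptotically optimal for mean-square stability among all i.i.d. schedules. The rate is $O(1/k)$ for averages and $o(k^{-1/2})$ for the last iterate. In contrast, a fixed refresh period can diverge whenever $\rho>16/(L(\tau+1)^2)$. We also enlarge the deterministic stepsize range and prove convergence under arbitrary bounded delays, which covers the parallel variant left open by these authors.

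## 1 INTRODUCTION

Many OT models in machine learning use a non-linear loss. For probability vectors $p\in\mathbb R^m$ and $q\in\mathbb R^n$, they take the form

$$\min_{\gamma\in\mathcal T(p,q)}\ell(\gamma),\qquad \mathcal T(p,q):=\{\gamma\in\mathbb R_+^{m\times n}:\gamma1_n=p,\ \gamma^\top1_m=q\}.\tag{1}$$

Convex examples include Laplacian-regularized OT and point-cloud registration with $\ell(\gamma)=\|K_X\gamma-\gamma K_Y\|^2$. In the latter, a gradient needs matrix products, while the rest of a splitting iteration costs $O(mn)$.

Lindbäck et al. (2026) therefore run three-operator splitting (TOS) in epochs, keeping each gradient for at most $\tau$ additional iterations. Their main convex results, Theorems 1 and 2, give summable residuals and $O(\epsilon^{-2})$ complexity when $\rho L<2/(\tau+1)^2$.

### Algorithmic challenges

**Small stepsizes.** Without constraints, a full epoch is one gradient step with stepsize $(\tau+1)\rho<2/(L(\tau+1))$. The progress allowed per gradient thus shrinks by the same factor that reuse saves.

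**Resonance.** A sharper proof cannot remove this loss for a fixed period. The iterates can rotate slowly around a solution, and a gradient kept for about half a turn amplifies the rotation.

We make three contributions. First, we show that random epoch lengths reduce the dependence on the delay from quadratic to linear. The reason is that the fixed-point residual decreases in mean square from one refresh to the next. Second, we prove lower bounds that match in order for worst-case schedules and in the leading constant for i.i.d. schedules. Third, we improve the deterministic guarantees. Each of our convergence results gives $O(\epsilon^{-1})$ complexity for averaged iterates.

| Schedule | Convergence if $\rho L$ is | Can fail if $\rho L$ is |
|---|---|---|
| At most $\tau$ reuses (Lindbäck et al.) | $<2/(\tau+1)^2$ | |
| At most $\tau$ reuses (this paper) | $<12/((\tau+2)(2\tau+3))$ | $>16/(\tau+1)^2$ |
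| Arbitrary delays at most $\tau$ | $<2/(\tau+1)^2$ | $>16/(\tau+1)^2$ |
| **Random, at most $\tau$ reuses** | $\le1/(\tau+1)$ | $>5/(\tau+1)$ |
| **Random, mean epoch length $M$** | $\le1/M$ | $\ge(1+o(1))/M$, for every law |

In the last two rows, failure means unbounded second moments at the refresh times.

**Notation.** We work in a Euclidean space and write $\iota_S$ for the indicator of $S$. The proximal map is $\operatorname{prox}_{\rho f}(y)=\arg\min_x f(x)+\|x-y\|^2/(2\rho)$. The Bregman divergence of $h$ is $D_h(x,x')=h(x)-h(x')-\langle\nabla h(x'),x-x'\rangle$.

## 2 RELATED WORKS

**Operator-splitting techniques.** TOS is due to Davis and Yin (2017). They and Pedregosa and Gidel (2018) give $O(1/k)$ rates for averages with fresh gradients, and our Proposition 1 adapts that style of argument. Zong et al. (2018) allow summable errors. The closest work is Lindbäck et al. (2026), whose algorithm, OT splitting and operators $\bar T$ and $T^{(\tau)}$ we use.

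**Asynchronous optimization.** Bounding a delay error by the intervening step lengths is standard (Peng et al., 2016; Feyzmahdavian and Johansson, 2023). We use this device for the deterministic Theorem 2.

**Skipping computations.** Loopless variance reduction refreshes a full gradient after a coin flip, but samples new component gradients in between (Pedregosa et al., 2019; Kovalev et al., 2020). ProxSkip randomly omits proximal steps (Mishchenko et al., 2022). Accelerated sliding methods need only $O(\epsilon^{-1/2})$ gradients, using momentum and regularized inner problems (Lan, 2016; Lan et al., 2021). Our results concern the unmodified TOS update and do not improve that oracle complexity.

**Resonance and random sampling.** Resonance is a known hazard of multiple time-stepping (Biesiadecki and Skeel, 1993), and exponential durations suppress it in Hamiltonian Monte Carlo (Bou-Rabee and Sanz-Serna, 2017). Our schedules follow the same idea. The second-moment test in our lower bound is standard for randomly sampled linear systems (Hosoe and Hagiwara, 2019).

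## 3 THREE-OPERATOR SPLITTING

Consider

$$\min_x\ F(x):=f(x)+g(x)+h(x),\tag{2}$$

with $f,g$ closed, proper and convex, and $h$ convex with $L$-Lipschitz gradient. Problem (1) is the case where $h=\ell$, $f=\iota_{[0,1]^{m\times n}}$, and $g$ is the indicator of the two marginal equations. Set

$$\bar T(y,u):=y-x+\operatorname{prox}_{\rho g}(2x-y-\rho u),\qquad x=\operatorname{prox}_{\rho f}(y).$$

The Davis–Yin operator is $T_{\rm DY}y=\bar T(y,\nabla h(x))$, and its residual is $R(y):=T_{\rm DY}y-y$.

Like Lindbäck et al., we assume that $T_{\rm DY}$ has a fixed point $y^\star$. Equivalently, $y^\star=x^\star+\rho a^\star$, where

$$a^\star\in\partial f(x^\star),\qquad b^\star\in\partial g(x^\star),\qquad a^\star+b^\star+\nabla h(x^\star)=0.$$

We measure accuracy by $\|x-z\|$ and by the convex function

$$\mathcal G(x,z):=f(x)+g(z)+h(x)-F(x^\star)-\langle b^\star,z-x\rangle\ \ge\ D_h(x,x^\star)\ \ge\ 0.\tag{3}$$

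The first inequality follows from the subgradient inequalities for $a^\star$ and $b^\star$. In particular, $|f(x)+g(z)+h(x)-F(x^\star)|\le\mathcal G(x,z)+\|b^\star\|\|x-z\|$.

### 3.1 Three-operator splitting with random refreshes

Let iteration $t$ use the gradient from iteration $s(t)\in\{0,\dots,t\}$:

$$x_t=\operatorname{prox}_{\rho f}(y_t),\quad z_t=\operatorname{prox}_{\rho g}\big(2x_t-y_t-\rho\nabla h(x_{s(t)})\big),\quad y_{t+1}=y_t+z_t-x_t.\tag{4}$$

A *reuse schedule* has epoch lengths $N_k=\tau_k+1$, refresh times $t_k=N_0+\dots+N_{k-1}$, and $s(t)=t_k$ for $t_k\le t<t_{k+1}$. We write $y_{t_{k+1}}=T^{(\tau_k)}y_{t_k}$.

> **Algorithm 1: TOS with random refreshes**
>
> **Require:** $y_0$, $\rho>0$, and a law $w=(w_j)_{j\ge1}$ on the positive integers.
>
> For $k=0,1,\dots$:
> 1. Evaluate $\nabla h(x_{t_k})$.
> 2. Draw $N_k\sim w$, independently of the past.
> 3. Perform $N_k$ iterations of (4) with this gradient.

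**Implementation.** Only the length of the inner loop differs from the fixed-period method. No additional matrices are stored.

## 4 CONVERGENCE GUARANTEES

We first reduce convergence to a bound on the total staleness, and then establish that bound for random and deterministic schedules. The proofs are in Appendix A. Write

$$\lambda=\rho L,\qquad \nu=\frac{2-\lambda}{4},\qquad D_t=D_h(x_t,x_{s(t)}),\qquad (\bar x_K,\bar z_K)=\frac1K\sum_{t<K}(x_t,z_t).$$

**Proposition 1.** *Let $\lambda<2$, and suppose that $W:=\|y_0-y^\star\|^2+\frac\rho\nu\sum_tD_t$ is finite. Then $y_t$ converges to a fixed point of $T_{\rm DY}$, and $x_t,z_t$ converge to a minimizer of (2). Moreover, $\sup_t\|y_t-y^\star\|^2\le W$, and for all $K\ge1$,*

$$\|\bar x_K-\bar z_K\|\le\frac{2\sqrt W}{K},\qquad \mathcal G(\bar x_K,\bar z_K)\le\frac{W}{2\nu\rho K}.$$

**The random case.** Let $N\sim w$ and $M=\mathbb EN$. For $\theta\in[0,1)$, call $w$ *$\theta$-decreasing* if $w_{j+1}\le\theta w_j$ for all $j\ge1$. The admissible stepsize is governed by

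$$\Gamma(w):=\inf_a\frac{2\,\mathbb E[a_N(a_N-a_{N-1})]}{\mathbb E[a_N^2]},\tag{5}$$

where $a$ ranges over nonnegative sequences with $a_0=0$ and $0<\mathbb Ea_N^2<\infty$.

**Lemma 1.** *If $w$ is $\theta$-decreasing, then*

$$1-\theta<2(1-\sqrt\theta)\le\Gamma(w)\le\frac{2\,\mathbb EN}{\mathbb EN^2}\le2.$$

*For $c\in(0,1]$, the law defined by*

$$w_{j+1}=\Big(1-\frac{cj}{j+1}\Big)w_j\tag{6}$$

*is $(1-c/2)$-decreasing, has mean $M>1/c$, and satisfies $\Gamma(w)=2\,\mathbb EN/\mathbb EN^2=c$.*

For $\lambda<\Gamma(w)$, define

$$\eta=\min\{1-\theta,\ \Gamma(w)-\lambda\},\qquad \beta=\frac1{\nu\eta(1-\theta)},\qquad V(y)=\|y-y^\star\|^2+\beta\|R(y)\|^2.$$

The next estimate takes the place of the quasi-nonexpansiveness used by Lindbäck et al.

**Proposition 2.** *Let $w$ be $\theta$-decreasing and $\lambda<\Gamma(w)$. One epoch from any point $y$ to $y^+=T^{(N-1)}y$ satisfies*

$$\mathbb E\|R(y^+)\|^2\le\|R(y)\|^2,\tag{7a}$$

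$$\mathbb EV(y^+)\le V(y)-\nu M\|R(y)\|^2-\frac\rho\nu\,\mathbb E\sum_{j<N}D_j.\tag{7b}$$

This yields our main result.

**Theorem 1.** *Run Algorithm 1 with a $\theta$-decreasing law and $\rho<\Gamma(w)/L$, and let $V_0=V(y_0)$. Then $y_t$ and $y_{t_k}$ converge to a random fixed point of $T_{\rm DY}$, almost surely and in mean square. For every $K\ge1$,*

$$\mathbb E\|\bar x_K-\bar z_K\|\le\frac{3\sqrt{V_0}}K,\qquad \mathbb E\,\mathcal G(\bar x_K,\bar z_K)\le\frac{V_0}{\nu\rho K},\tag{8}$$

*and both errors are $O(1/K)$ almost surely. At every refresh time,*

$$\mathbb E\|x_{t_k}-z_{t_k}\|^2\le\frac{V_0}{\nu M(k+1)},\qquad \mathbb E\,\mathcal G(x_{t_k},z_{t_k})\le\frac{V_0}{\rho\sqrt{\nu M(k+1)}}.\tag{9}$$

*The two expectations in (9) are $o(1/k)$ and $o(k^{-1/2})$, respectively.*

For $N\equiv1$ we recover the classical range $\rho<2/L$. Three other choices are useful.

**Corollary 1.** *The conclusions of Theorem 1 hold in the following cases.*

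**(a) Bounded delays.** *Take $w_j\propto(\tau/(\tau+1))^{j-1}$ on $\{1,\dots,\tau+1\}$ and $\rho\le1/(L(\tau+1))$. Here $\tau_k\le\tau$ always, and $M\ge0.41(\tau+1)$.*

**(b) Coin flips.** *Refresh with probability $1/M$ after each iteration, and take $\rho\le1/(LM)$.*

**(c) An exact threshold.** *Take the law (6) and $\rho<c/L$. For this law, $y_{t_k}$ converges in mean square to a fixed point for all problems (2) and all $y_0$ if and only if $\rho<c/L$.*

The term $\beta\|R(y_0)\|^2$ in $V_0$ can be of order $M^2$ for a general initialization. For OT with a feasible initial plan, such as $pq^\top$, it is bounded independently of $M$. The multipliers $a^\star,b^\star$ always exist in this case, because the constraints are polyhedral.

**Corollary 2.** *Apply schedule (b) to (1) with convex $L$-smooth $\ell$, $\rho=1/(2LM)$ and $y_0=\gamma_0\in\mathcal T(p,q)$. Write $\gamma^\star=x^\star$ and $\bar\gamma_K=\bar x_K$, and set*

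$$\Omega=\Big(\|\gamma_0-\gamma^\star\|+\frac{\|a^\star\|}{2LM}\Big)^2+\frac{4\|\nabla\ell(\gamma_0)\|^2}{3L^2}.$$

*Then*

$$\mathbb E|\ell(\bar\gamma_K)-\ell(\gamma^\star)|\le\frac{6LM\Omega+3\|b^\star\|\sqrt\Omega}{K},$$

$$\mathbb E\big(\|\bar\gamma_K1_n-p\|^2+\|\bar\gamma_K^\top1_m-q\|^2\big)^{1/2}\le\frac{3\sqrt{(m+n)\Omega}}K.$$

*Both are at most $\epsilon$ after an expected number of gradient evaluations not exceeding*

$$1+\frac{6L\Omega}{\epsilon}+\frac{3(\|b^\star\|+\sqrt{m+n})\sqrt\Omega}{M\epsilon}.$$

Thus reuse divides the constraint-related term by $M$ without increasing the smoothness term.

**The deterministic case.** Part (a) below has the same assumptions on the problem and schedule as Theorems 1 and 2 of Lindbäck et al. Its stepsize range is larger for every $\tau\ge1$, by a factor tending to $3$.

**Theorem 2.** *Suppose that $\rho L<\Lambda$, where either*

**(a)** *the schedule is a reuse schedule with $\tau_k\le\tau$, and $\Lambda=12/((\tau+2)(2\tau+3))$; or*

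**(b)** *the delays are arbitrary with $t-s(t)\le\tau$, and $\Lambda=2/(\tau+1)^2$.*

*Then the conclusions of Proposition 1 hold, with $W\le11\|y_0-y^\star\|^2/(1-\rho L/\Lambda)$.*

### Parallel gradient computations

In the parallel scheme of Lindbäck et al. (2026, equation 11), each epoch has $\tau+1$ iterations and uses the gradient from the start of the preceding epoch. They leave its convex analysis open. If the first epoch uses $\nabla h(x_0)$, all delays are at most $2\tau+1$. Theorem 2(b) therefore gives convergence, with rate $O(1/K)$ for the averages, whenever $\rho<1/(2L(\tau+1)^2)$.

## 5 LOWER BOUNDS

Both lower bounds use two lines in the plane. Identify $\mathbb R^2$ with $\mathbb C$, and for $\vartheta\in[0,\pi/2)$ let

$$f=\iota_{\mathbb R},\qquad g=\iota_{e^{i\vartheta}\mathbb R},\qquad h=\tfrac L2|\cdot|^2.\tag{10}$$

The origin is a fixed point. The proofs are in Appendix B.

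**Fixed periods.** Together with Theorem 2, the following result shows that the worst-case threshold has order exactly $\tau^{-2}$.

**Theorem 3.** *For every $\tau\ge0$ and $\rho>16/(L(\tau+1)^2)$, there are an instance (10) and an initial point for which the iterates of $T^{(\tau)}$ are unbounded.*

**Random periods.** No law, whether decreasing or not, improves the leading constant in Corollary 1(b).

**Theorem 4.** *For every $\epsilon>0$ there is an $M_0$ with the following property. If $w$ is any law with finite mean $M\ge M_0$ and $\rho\ge(1+\epsilon)/(LM)$, then $\sup_k\mathbb E|y_{t_k}|^2=\infty$ for some instance (10) and some $y_0$.*

## 6 CONCLUDING REMARKS

The admissible stepsize of TOS with stale gradients depends on the timing of the refreshes as well as their frequency. With one refresh per $M$ iterations, the threshold is $\Theta(1/(LM^2))$ for a fixed period. For the best i.i.d. schedule, the mean-square threshold is $(1+o(1))/(LM)$.

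Several questions remain. Theorem 4 does not determine the threshold for almost sure convergence. We do not know whether one deterministic aperiodic schedule can match the random ones on all problems. We have not treated non-convex losses or measured running times.

## References

Biesiadecki, J. J. and Skeel, R. D. (1993). Dangers of multiple time step methods. *Journal of Computational Physics*, 109.

Bou-Rabee, N. and Sanz-Serna, J. M. (2017). Randomized Hamiltonian Monte Carlo. *Annals of Applied Probability*, 27.

Davis, D. and Yin, W. (2017). A three-operator splitting scheme and its optimization applications. *Set-Valued and Variational Analysis*, 25.

Feyzmahdavian, H. R. and Johansson, M. (2023). Asynchronous iterations in optimization: New sequence results and sharper algorithmic guarantees. *JMLR*, 24.

Garnett, J. B. (2007). *Bounded Analytic Functions*. Springer.

Hosoe, Y. and Hagiwara, T. (2019). Equivalent stability notions, Lyapunov inequality, and its application in discrete-time linear systems with stochastic dynamics determined by an i.i.d. process. arXiv:1902.11200.

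Kovalev, D., Horváth, S., and Richtárik, P. (2020). Don't jump through hoops and remove those loops: SVRG and Katyusha are better without the outer loop. *ALT*.

Lan, G. (2016). Gradient sliding for composite optimization. *Mathematical Programming*, 159.

Lan, G., Ouyang, Y., and Zhou, Y. (2021). Graph topology invariant gradient and sampling complexity for decentralized and stochastic optimization. arXiv:2101.00143.

Lindbäck, J., Alvarez-Melis, D., and Johansson, M. (2026). Three-operator splitting with stale gradients for faster non-linear optimal transport. *AISTATS*, PMLR 300:2593–2601.

Mishchenko, K., Malinovsky, G., Stich, S., and Richtárik, P. (2022). ProxSkip: Yes! Local gradient steps provably lead to communication acceleration! Finally! *ICML*.

Nesterov, Y. (2004). *Introductory Lectures on Convex Optimization*. Kluwer.

Pedregosa, F., Fatras, K., and Casotto, M. (2019). Proximal splitting meets variance reduction. *AISTATS*.

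Pedregosa, F. and Gidel, G. (2018). Adaptive three operator splitting. *ICML*.

Peng, Z., Xu, Y., Yan, M., and Yin, W. (2016). ARock: An algorithmic framework for asynchronous parallel coordinate updates. *SIAM Journal on Scientific Computing*, 38.

Zong, C., Tang, Y., and Cho, Y. J. (2018). Convergence analysis of an inexact three-operator splitting algorithm. *Symmetry*, 10.

## A CONVERGENCE GUARANTEES

Throughout, $d_t=z_t-x_t=y_{t+1}-y_t$, $e_t=\|y_t-y^\star\|^2$ and $G_t=\nabla h(x_{s(t)})-\nabla h(x^\star)$.

**Smoothness inequality.** We use nonexpansiveness of proximal maps and the following bounds (Nesterov, 2004, Theorem 2.1.5):

$$\frac1{2L}\|\nabla h(x)-\nabla h(x')\|^2\le D_h(x,x')\le\frac L2\|x-x'\|^2.\tag{11}$$

**Comparing two steps.** The first lemma is a form of the basic estimate of Davis and Yin.

**Lemma 2.** *Let $x=\operatorname{prox}_{\rho f}(y)$ and $z=\operatorname{prox}_{\rho g}(2x-y-\rho u)$, and define $x',z'$ from $(y',u')$ in the same way. With $\Delta y=y-y'$, and similarly for the other variables,*

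$$\|\bar T(y,u)-\bar T(y',u')\|^2\le\|\Delta y\|^2-\|\Delta z-\Delta x\|^2-2\rho\langle\Delta u,\Delta z\rangle,\tag{12a}$$

$$\|\bar T(y,u)-\bar T(y',u')\|^2\le\|\Delta y\|^2+\rho^2\|\Delta u\|^2-2\rho\langle\Delta u,\Delta x\rangle.\tag{12b}$$

*Proof.* Monotonicity of $\partial f$ and $\partial g$ gives

$$\langle\Delta y-\Delta x,\Delta x\rangle\ge0,\qquad\langle2\Delta x-\Delta y-\rho\Delta u-\Delta z,\Delta z\rangle\ge0.$$

With $v=\Delta z-\Delta x$, their sum reads $\langle\Delta y,v\rangle\le-\|v\|^2-\rho\langle\Delta u,\Delta z\rangle$. Expanding $\|\Delta y+v\|^2$ proves (12a). Then (12b) follows from $-\|v\|^2-2\rho\langle\Delta u,v\rangle\le\rho^2\|\Delta u\|^2$. □

**Lemma 3.** *If $\lambda<2$, every step of (4) satisfies*

$$2\rho\,\mathcal G(x_t,z_t)\le e_t-e_{t+1}+(\lambda-1)\|d_t\|^2+2\rho D_t,\tag{13}$$

$$e_{t+1}\le e_t-\nu\|d_t\|^2+\frac\rho\nu D_t.\tag{14}$$

*Proof.* Put $u=\nabla h(x_{s(t)})$. Then $a=(y_t-x_t)/\rho\in\partial f(x_t)$ and $b=-d_t/\rho-a-u\in\partial g(z_t)$. We have

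$$f(x_t)-f(x^\star)\le\langle a,x_t-x^\star\rangle,\qquad g(z_t)-g(x^\star)\le\langle b,z_t-x^\star\rangle,$$

$$h(x_t)-h(x^\star)=\langle u,x_t-x^\star\rangle+D_t-D_h(x^\star,x_{s(t)}).$$

The three inner products sum to $-\rho^{-1}\langle d_t,y_{t+1}-x^\star+\rho u\rangle$. Subtract $\langle b^\star,d_t\rangle$, and use $\rho b^\star=x^\star-y^\star-\rho\nabla h(x^\star)$ together with (11). Since $-2\langle d_t,y_{t+1}-y^\star\rangle=e_t-e_{t+1}-\|d_t\|^2$, we obtain

$$2\rho\,\mathcal G(x_t,z_t)\le e_t-e_{t+1}-\|d_t\|^2-2\rho\langle d_t,G_t\rangle-\frac\rho L\|G_t\|^2+2\rho D_t.\tag{15}$$

The two terms containing $G_t$ sum to at most $\lambda\|d_t\|^2$, which gives (13).

For (14), let $\delta=\nabla h(x_t)-u$ and $H=G_t+\delta/2$. By (3) and (11), the left side of (15) is at least $\frac\rho L\|G_t+\delta\|^2$. Also $\|G_t\|^2+\|G_t+\delta\|^2\ge2\|H\|^2$. Hence

$$\begin{aligned}e_{t+1}-e_t&\le-\|d_t\|^2-2\rho\langle d_t,H\rangle-\frac{2\rho}L\|H\|^2+\rho\langle d_t,\delta\rangle+2\rho D_t\\&\le-2\nu\|d_t\|^2+\rho\langle d_t,\delta\rangle+2\rho D_t.\end{aligned}$$

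Young's inequality and $\|\delta\|^2\le2LD_t$ give $\rho\langle d_t,\delta\rangle\le\nu\|d_t\|^2+\frac{\lambda}{2\nu}\rho D_t$. Finally, $2+\lambda/(2\nu)=1/\nu$. □

**Proof of Proposition 1.** Summing (14) gives $e_K+\nu\sum_{t<K}\|d_t\|^2\le W$. Thus $(y_t)$ is bounded and $d_t\to0$. Moreover,

$$\|R(y_t)-d_t\|\le\rho\|\nabla h(x_t)-\nabla h(x_{s(t)})\|\le\rho\sqrt{2LD_t}\to0.$$

By continuity of $R$, any cluster point $y_\infty$ is a fixed point. Inequality (14) also holds with $y_\infty$ in place of $y^\star$, so $\|y_t-y_\infty\|$ converges, and its limit must be zero. Hence $x_t$ and $z_t$ converge to the minimizer $\operatorname{prox}_{\rho f}(y_\infty)$.

The first rate follows from $\bar z_K-\bar x_K=(y_K-y_0)/K$. For the second, sum (13) and use convexity of $\mathcal G$. Since $\nu\le1/2$ and $\nu+(\lambda-1)_+\le1$,

$$2\rho K\,\mathcal G(\bar x_K,\bar z_K)\le W+(\lambda-1)_+\frac W\nu\le\frac W\nu.\qquad\square$$

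### A.1 The random case

**Proof of Lemma 1.** Since $a_0=0$ and $w_{j+1}\le\theta w_j$, we have $\mathbb Ea_{N-1}^2\le\theta\,\mathbb Ea_N^2$. Cauchy–Schwarz then gives $\Gamma(w)\ge2(1-\sqrt\theta)$, which exceeds $1-\theta$ by $(1-\sqrt\theta)^2$. The choice $a_j=j$ gives the upper bound.

For (6), the ratio $w_{j+1}/w_j$ is at most $1-c/2$. Sum the identity $(j+1)w_{j+1}=((1-c)j+1)w_j$ over $j\ge1$, first with weight $1$ and then with weight $j$. This gives $cM=1+w_1$ and $c\,\mathbb EN^2=2M$. For $j\ge2$ we have $2a_ja_{j-1}\le\frac{j-1}ja_j^2+\frac j{j-1}a_{j-1}^2$, so

$$2\,\mathbb E[a_Na_{N-1}]\le\sum_{j\ge1}\Big(\frac{j-1}jw_j+\frac{j+1}jw_{j+1}\Big)a_j^2=(2-c)\,\mathbb Ea_N^2.$$

Therefore $\Gamma(w)\ge c$. □

**Proof of Proposition 2.** Run (4) from $y_0=y$ with $s(j)=0$ for all $j$. This trajectory is deterministic, and $y^+=y_N$. By (12a) with $\Delta u=0$, the norms $\|d_j\|$ are nonincreasing. The iterates therefore grow at most linearly. Since $w_j$ decays geometrically, all series below converge absolutely.

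*Step 1: the residual after a refresh.* Put $\delta_j=\nabla h(x_j)-\nabla h(x_0)$. For $j\ge1$,

$$R(y_j)=\bar T(y_j,\nabla h(x_j))-\bar T(y_{j-1},\nabla h(x_0)).$$

Hence (12b) gives

$$\|R(y_j)\|^2\le\|d_{j-1}\|^2+\rho^2\|\delta_j\|^2-2\rho\langle\delta_j,x_j-x_{j-1}\rangle.\tag{16}$$

Let $B_j=D_j-\|\delta_j\|^2/(2L)$. Then $B_0=0$, and $B_j\ge0$ by (11). The definition of $D_h$ and (11) yield

$$\begin{aligned}\langle\delta_j,x_j-x_{j-1}\rangle&=D_j-D_{j-1}+D_h(x_{j-1},x_j)\\&\ge D_j-D_{j-1}+\frac1{2L}\|\delta_j-\delta_{j-1}\|^2\\&=B_j-B_{j-1}+\frac1L\langle\delta_j,\delta_j-\delta_{j-1}\rangle.\end{aligned}$$

*Step 2: averaging over the refresh time.* Summation by parts gives

$$\mathbb E[B_N-B_{N-1}]=\sum_{j\ge1}(w_j-w_{j+1})B_j\ge(1-\theta)\,\mathbb EB_N.$$

Cauchy–Schwarz and (5), applied with $a_j=\|\delta_j\|$, give

$$2\,\mathbb E\langle\delta_N,\delta_N-\delta_{N-1}\rangle\ge\Gamma(w)\,\mathbb E\|\delta_N\|^2.$$

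This also holds, trivially, when $\mathbb E\|\delta_N\|^2=0$. Inserting both bounds into (16), we find

$$\begin{aligned}\mathbb E\|R(y_N)\|^2&\le\mathbb E\|d_{N-1}\|^2-2\rho\,\mathbb E\Big[(1-\theta)B_N+(\Gamma(w)-\lambda)\frac{\|\delta_N\|^2}{2L}\Big]\\&\le\mathbb E\|d_{N-1}\|^2-2\rho\eta\,\mathbb ED_N.\end{aligned}\tag{17}$$

Since $\|d_{N-1}\|\le\|d_0\|=\|R(y)\|$, this proves (7a).

*Step 3: the Lyapunov function.* We have $\mathbb P(N\ge j)\le w_j/(1-\theta)$. Thus every nonnegative sequence $(c_j)$ satisfies

$$\mathbb Ec_N\ge(1-\theta)\,\mathbb E\sum_{j=1}^Nc_j.$$

Apply this in (17) to $c_j=D_j$ and to $c_j=\|d_0\|^2-\|d_{j-1}\|^2$. Using $D_0=0$, $\beta(1-\theta)\ge\nu$ and $\beta\eta(1-\theta)=1/\nu$, we get

$$\beta\big(\mathbb E\|R(y_N)\|^2-\|R(y)\|^2\big)\le-\nu M\|d_0\|^2+\nu\,\mathbb E\sum_{j<N}\|d_j\|^2-\frac{2\rho}\nu\,\mathbb E\sum_{j<N}D_j.$$

Summing (14) over the epoch gives

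$$\mathbb Ee_N-e_0\le-\nu\,\mathbb E\sum_{j<N}\|d_j\|^2+\frac\rho\nu\,\mathbb E\sum_{j<N}D_j.$$

The sum of the last two inequalities is (7b). □

**Proof of Theorem 1.** The length $N_k$ is independent of $y_{t_k}$, so Proposition 2 applies conditionally to each epoch. Let $r_k=\mathbb E\|R(y_{t_k})\|^2$. Then $r_k$ is nonincreasing, $\mathbb Ee_{t_k}\le V_0$, and

$$\nu M\sum_kr_k+\frac\rho\nu\,\mathbb E\sum_tD_t\le V_0.$$

In particular, $\mathbb EW\le2V_0$, so Proposition 1 applies almost surely. It gives almost sure convergence, the pathwise rates and, after taking expectations, (8). Since $\|y_t-y_\infty\|^2\le4W$ for all $t$, dominated convergence gives mean-square convergence of both $y_t$ and $y_{t_k}$.

At $t=t_k$ we have $d_t=R(y_t)$ and $D_t=0$. As $r_k$ is nonincreasing and summable, $r_k\le V_0/(\nu M(k+1))$ and $r_k=o(1/k)$. At these times, (13) reads

$$2\rho\,\mathcal G(x_t,z_t)\le-2\langle d_t,y_t-y^\star\rangle+(\lambda-2)\|d_t\|^2.$$

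Hence $\rho\,\mathbb E\,\mathcal G(x_{t_k},z_{t_k})\le\sqrt{V_0r_k}$, which proves the remaining claims. □

**Proof of Corollary 1.** Apply Lemma 1 with $\theta=\tau/(\tau+1)$ in (a) and $\theta=1-1/M$ in (b). In (a), $\theta^{\tau+1}\le1/e$, so

$$M=(\tau+1)\Big(1-\frac{\theta^{\tau+1}}{1-\theta^{\tau+1}}\Big)\ge\frac{e-2}{e-1}(\tau+1)\ge0.41(\tau+1).$$

Sufficiency in (c) also follows from Lemma 1. For necessity, take $f=g=0$ and $h(x)=Lx^2/2$ on $\mathbb R$. The only fixed point is $0$, and

$$\mathbb Ey_{t_k}^2=\big(1-2\lambda\,\mathbb EN+\lambda^2\,\mathbb EN^2\big)^ky_0^2.\tag{18}$$

The base is at least $1$ when $\lambda\ge2\,\mathbb EN/\mathbb EN^2=c$. □

For any law, the base in (18) exceeds $1$ when $\lambda>2/M$. This gives the entry $5/(\tau+1)$ in the table.

**Proof of Corollary 2.** Here $\lambda=1/(2M)$, $\nu\ge3/8$ and $\eta\ge1/(2M)$, so $\beta\le16M^2/3$. Both projections fix $\gamma_0$, and therefore $\|R(\gamma_0)\|\le\rho\|\nabla\ell(\gamma_0)\|$. Since $y^\star=\gamma^\star+\rho a^\star$, it follows that $V_0\le\Omega$.

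The objective bound follows from (8) and

$$\ell(\bar x_K)-\ell(\gamma^\star)=\mathcal G(\bar x_K,\bar z_K)+\langle b^\star,\bar z_K-\bar x_K\rangle.$$

For the marginal bound, $\bar z_K$ has exact marginals and the map $\gamma\mapsto(\gamma1_n,\gamma^\top1_m)$ has norm at most $\sqrt{m+n}$. Finally, $K$ iterations use $1+(K-1)/M$ gradients in expectation. □

### A.2 The deterministic case

**Proof of Theorem 2.** Let $S_t=\sum_{j=s(t)}^t\|d_j\|$. Nonexpansiveness gives $\|z_t-x_{s(t)}\|\le S_t$, and (11) gives $\langle G_t,x_{s(t)}-x^\star\rangle\ge\|G_t\|^2/L$. Apply (12a) with $(y',u')=(y^\star,\nabla h(x^\star))$ to obtain

$$e_{t+1}\le e_t-\|d_t\|^2+2\rho\|G_t\|S_t-\frac{2\rho}L\|G_t\|^2.\tag{19}$$

In case (b), the last two terms sum to at most $\lambda S_t^2/2$. By Cauchy–Schwarz, $\sum_{t<K}S_t^2\le(\tau+1)^2\sum_{t<K}\|d_t\|^2$.

In case (a), consider an epoch of length $N\le\tau+1$ and number its iterations from $0$. The vector $G_t$ is constant on the epoch. Summing the last two terms of (19) and maximizing over $\|G_t\|$ bounds their total by

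$$\frac\lambda{2N}\Big(\sum_{j<N}(N-j)\|d_j\|\Big)^2\le\frac{\lambda(N+1)(2N+1)}{12}\sum_{j<N}\|d_j\|^2\le\frac\lambda\Lambda\sum_{j<N}\|d_j\|^2.$$

In both cases we conclude that $(1-\lambda/\Lambda)\sum_t\|d_t\|^2\le e_0$.

By (11), $D_t\le\frac{L\tau}2\sum_{j=s(t)}^{t-1}\|d_j\|^2$, and hence $\rho\sum_tD_t\le\frac{\lambda\tau^2}2\sum_t\|d_t\|^2$. If $\tau=0$, then $W=e_0$. Otherwise $\lambda\tau^2\le6$ and $\lambda<4/5$, so $\nu>3/10$ and $W\le e_0+10e_0/(1-\lambda/\Lambda)$. □

## B LOWER BOUNDS

**The epoch map.** Projection onto $e^{i\vartheta}\mathbb R$ is $v\mapsto(v+e^{2i\vartheta}\bar v)/2$. For (10), iteration (4) therefore becomes

$$y_{t+1}=\mu\,(y_t-\lambda\operatorname{Re}y_{s(t)}),\qquad\mu=e^{i\vartheta}\cos\vartheta.$$

If $\vartheta=0$, an epoch of length $N$ multiplies a real $y$ by $1-\lambda N$. If $\vartheta>0$, then $\mu/(1-\mu)=i\cot\vartheta$, and the epoch is the real-linear map

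$$Ay=\mu^N(y+i\kappa\operatorname{Re}y)-i\kappa\operatorname{Re}y,\qquad\kappa=\lambda\cot\vartheta.\tag{20}$$

### B.1 Fixed periods

**Proof of Theorem 3.** Let $N=\tau+1$. If $N\le8$, then $\lambda N>2$ and $\vartheta=0$ suffices. Otherwise set $P=N+2$, $\vartheta=\pi/P$ and $\sigma=-N\log\cos\vartheta$. Writing $\mu^N=a+ib$, we have

$$A=\begin{pmatrix}a-\kappa b&-b\\b+\kappa a-\kappa&a\end{pmatrix},\qquad\det(I+A)=(1+a)^2+b^2-2\kappa b.$$

Since $\mu^N=e^{-\sigma}e^{i(\pi-2\vartheta)}$,

$$\det(I+A)=4e^{-\sigma}\cos^2\vartheta\,\Big(\tan^2\vartheta+\frac{\sinh^2(\sigma/2)}{\cos^2\vartheta}-\lambda\Big).\tag{21}$$

As $P>\pi^2$, we have $1-\cos\vartheta\le\pi^2/(2P^2)\le1/(2P)$. Thus $\cos\vartheta\ge(P-\frac12)/P\ge N/P$, which gives

$$\tan\vartheta\le\frac\pi N,\qquad\sigma\le N\,\frac{1-\cos\vartheta}{\cos\vartheta}\le\frac{\pi^2}{2P}.$$

In particular $(\sigma/2)^2\le1/P$. Using $\sinh v\le v(1+v^2)$ on $[0,1]$,

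$$\frac{\sinh(\sigma/2)}{\cos\vartheta}\le\frac{\pi^2}{4P}\cdot\frac{P+1}{P-1/2}\le\frac{\pi^2}{4N}.$$

Because $\pi^2+\pi^4/16<16$, the determinant (21) is negative. So $A$ has a real eigenvalue below $-1$, and the iterates started at a corresponding eigenvector are unbounded. □

### B.2 Random periods

We use two classical facts about the right half-plane (Garnett, 2007, Chapter I). First, a bounded harmonic function is the Poisson integral of its boundary values. Second, by Herglotz's theorem, a nonnegative harmonic function $v$ that extends continuously to $i\mathbb R\setminus\{0\}$ satisfies, for $r>0$,

$$v(r)=c_\infty r+\frac{c_0}r+\frac1\pi\int_{\mathbb R}\frac{r\,v(i\omega)}{r^2+\omega^2}\,d\omega,\tag{22}$$

where $c_\infty=\lim_{r\to\infty}v(r)/r$ and $c_0=\lim_{r\downarrow0}rv(r)$.

**Lemma 4.** *Let $Z\ge0$ have mean $\alpha\in(0,\infty)$ and characteristic function $\phi$. Suppose that, for all $\omega>0$,*

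$$\omega\operatorname{Im}\phi(\omega)\,|1-\phi(2\omega)|^2\ge(1-\operatorname{Re}\phi(2\omega))\,|1-\phi(\omega)|^2.\tag{23}$$

*Then $\alpha\le1$.*

*Proof.* Suppose that $\phi(\omega_0)=1$ for some $\omega_0>0$. Then $\phi$ has period $\omega_0$, so $\phi(\omega_0-r)=1-i\alpha r+o(r)$ and $\phi(2\omega_0-2r)\ne1$ for small $r>0$. The left side of (23) is then negative at $\omega_0-r$, which is impossible. Hence $\phi(\omega)\ne1$ for all $\omega\ne0$.

The function $U(\zeta)=1/(1-\mathbb Ee^{-\zeta Z})$ is therefore analytic for $\operatorname{Re}\zeta>0$ and continuous up to $i\mathbb R\setminus\{0\}$. It satisfies $\operatorname{Re}U\ge1/2$ and

$$\lim_{r\downarrow0}rU(r)=\frac1\alpha,\qquad U(r)\downarrow U_\infty:=\frac1{\mathbb P(Z>0)}\ge1\quad\text{as }r\to\infty.$$

Divide (23) by $|1-\phi(\omega)|^2|1-\phi(2\omega)|^2$ and use conjugate symmetry. This gives

$$\operatorname{Re}[\zeta U(\zeta)]\ge\operatorname{Re}U(2\zeta)>0,\qquad\zeta\in i\mathbb R\setminus\{0\}.\tag{24}$$

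The harmonic function $\arg\zeta+\arg U(\zeta)$ takes values in $(-\pi,\pi)$. By (24), its boundary values lie in $[-\pi/2,\pi/2]$, and so do its interior values. Thus $\operatorname{Re}[\zeta U(\zeta)]\ge0$ throughout the half-plane.

Now apply (22) to $\operatorname{Re}[\zeta U(\zeta)]$, for which $(c_\infty,c_0)=(U_\infty,0)$, and to $\operatorname{Re}U(2\zeta)$, for which $(c_\infty,c_0)=(0,1/(2\alpha))$. Comparing the two integrals by (24) yields

$$r(U(r)-U_\infty)\ge U(2r)-\frac1{2\alpha r}.$$

Set $Q(r)=r(U(r)-U_\infty)-1/\alpha$ and $\Delta=U_\infty-1/\alpha$. Then $Q\ge-1/\alpha$, $Q(r)\to0$ as $r\downarrow0$, and

$$Q(r)\ge\Delta+\frac{Q(2r)}{2r}.\tag{25}$$

If $\alpha>1$, then $\Delta>0$. By (25), $Q(r)\ge0$ for all large $r$, and $Q(2r)\ge0$ implies $Q(r)\ge\Delta$. Repeated halving gives $Q\ge\Delta$ on $(0,\infty)$, contradicting the limit at zero. □

**Proof of Theorem 4.** Suppose that the claim fails for some $\epsilon>0$. Then there are random lengths $N^{(j)}$ and numbers $\lambda_j$ with $\mathbb EN^{(j)}\to\infty$ and $\lambda_j\mathbb EN^{(j)}\ge1+\epsilon$, whose iterates have bounded second moments on every instance (10) and from every initial point.

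*Step 1: a limiting law.* Put $Z_j=\lambda_jN^{(j)}$. The instance $\vartheta=0$ forces $\mathbb E(1-Z_j)^2\le1$. Hence $\mathbb EZ_j\le2$, $\mathbb EZ_j^2\le4$ and $\lambda_j\to0$. Along a subsequence, $Z_j$ converges in law to some $Z\ge0$. By uniform integrability, $\mathbb EZ\in[1+\epsilon,2]$.

*Step 2: a determinant condition.* Fix $\omega>0$ and, for large $j$, take $\vartheta_j=\omega\lambda_j$. Let $A_j$ be the random map (20). On the three-dimensional space of quadratic forms, define $(\mathcal L_j\psi)(y)=\mathbb E\psi(A_jy)$. Since $(\mathcal L_j^k\psi)(y_0)=\mathbb E\psi(y_{t_k})$ is bounded in $k$, the operator $\mathcal L_j$ has no real eigenvalue above $1$. Therefore $\det(I-\mathcal L_j)\ge0$.

As $j\to\infty$, we have $\kappa_j\to\kappa:=1/\omega$, and the bounded variables

$$\mu_j^{N^{(j)}}=\exp\big(Z_j(i\omega+\lambda_j^{-1}\log\cos\vartheta_j)\big)$$

converge in law to $e^{i\omega Z}$. Thus $\mathcal L_j\to\mathcal L$, the operator obtained from (20) with $e^{i\omega Z}$ in place of $\mu^N$, and $\det(I-\mathcal L)\ge0$.

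*Step 3: computing the determinant.* Let $\phi$ be the characteristic function of $Z$, and write $\phi(\omega)=c_1+is_1$ and $\phi(2\omega)=c_2+is_2$. For $y=x+iu$, put $\xi=u+\kappa x$. The limiting map is

$$x^+=x\cos\omega Z-\xi\sin\omega Z,\qquad u^+=x\sin\omega Z+\xi\cos\omega Z-\kappa x.$$

Use the basis $(x^2,\ x\xi,\ x^2-\xi^2)$. The three forms $x^2+u^2$, $x^2$, $xu$ and their images under $I-\mathcal L$ have, respectively, the coefficient rows

$$\begin{pmatrix}2+\kappa^2&-2\kappa&-1\\1&0&0\\-\kappa&1&0\end{pmatrix},\qquad\begin{pmatrix}2\kappa s_1&-2\kappa(1-c_1)&0\\0&s_2&(1-c_2)/2\\-\kappa(1-c_1)&1-c_2-\kappa s_1&-s_2/2\end{pmatrix}.$$

The first determinant is $-1$. Dividing the second determinant by the first gives

$$\det(I-\mathcal L)=\kappa\Big[s_1|1-\phi(2\omega)|^2-\kappa(1-c_2)|1-\phi(\omega)|^2\Big].$$

So (23) holds for every $\omega>0$. Lemma 4 gives $\mathbb EZ\le1$, contradicting Step 1. □
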